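# Greedy Reduced Isotonic Regression Can More Than Double the Error

Claude

*Autonomous unpublished manuscript*

### Abstract

An $L_2$ reduced isotonic regression with $b$ steps is often approximated greedily. One starts from the unrestricted isotonic regression and repeatedly merges the two adjacent steps whose union adds the least error. Haiminen, Gionis and Laasonen conjectured that the result has at most twice the optimal error, and Hardwick and Stout recorded this as open. We show that, with error measured in the $L_2$ norm, the conjecture is false for every $b\ge3$ and true for $b=2$. Eleven weighted points refute it for $b=3$, and for every $b\ge4$ the ratio can exceed $2.09$. The examples can be made unweighted and do not depend on how ties are broken. For $b=2$ the worst ratio lies between $1.91$ and $2$. The examples also raise the lower bound for Ward's method in 1-dimensional $k$-means clustering, where error is squared, from $2+\sqrt2\approx3.41$ to $4.37$.

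**Keywords**: reduced isotonic regression, greedy merging, Ward's method, approximation ratio, segmentation, k-means clustering

## 1 Introduction

Given real values $y_i$ with positive weights $w_i$, for $i\in[1:n]$, the $L_2$ *error* of a function $f$ is
$$\Big(\sum_{i=1}^n w_i\,(y_i-f(i))^2\Big)^{1/2}.$$
The *isotonic regression* is the nondecreasing function of least error, and its maximal constant intervals are called *pieces*. When there are too many pieces one can use a *$b$-step reduced isotonic regression* [10], which is a nondecreasing function of least error among those with at most $b$ steps.

Haiminen, Gionis and Laasonen [5] showed that an optimal $b$-step regression can be formed by merging pieces. This gave an exact algorithm taking $\Theta(n+bm^2)$ time, where $m$ is the number of pieces. They also proposed *greedy merging*: start with the pieces and, until $b$ steps remain, merge the adjacent pair that increases the error least. Hardwick and Stout [6] reduced the time for the exact solution to $\Theta(n+bm)$, and algorithms for 1-dimensional $k$-means give further improvements when $b$ is large [2, 3].

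Here we ask how much accuracy the exact algorithms can gain. Let $\rho_b$ be the supremum, over all data with more than $b$ pieces and all ways of breaking ties, of
$$\frac{L_2\text{ error of the greedy }b\text{-step function}}{L_2\text{ error of an optimal }b\text{-step reduced isotonic regression}}.$$
Hardwick and Stout [6, Section 4] report that Haiminen et al. found greedy errors of nearly twice the optimum and believed 2 to be an upper bound, and that this had not been proven. We read the conjecture with error defined as above, as it is in [6], so that it says $\rho_b\le2$. A factor of 2 for squared error would be a stronger claim, so our counterexamples apply to it as well.

The closest subsequent work is by Großwendt, Röglin and Schmidt [4]. On sorted values greedy merging is Ward's method [11], which they proved to be a constant-factor approximation in dimension one. Thus $\rho_b$ is bounded independently of $b$. The largest ratio we know of in earlier work comes from their 4-point example, which has squared ratio $2+\sqrt2$. This is a ratio of about $1.848$, consistent with the conjecture.

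We determine exactly when the conjecture holds. Section 3 shows that $\rho_3>2.004$ and that $\rho_b>2.09$ for all $b\ge4$. Section 4 shows that $1.91<\rho_2\le2$. We do not determine the exact value of $\rho_b$ for any $b\ge2$.

## 2 Greedy Merging

### 2.1 Arbitrary Data

Replace each piece by one point having the piece's mean and total weight. For a function that is constant on the pieces, the squared error on the original data is the squared error on these points plus a fixed nonnegative amount. The greedy function is constant on the pieces, and by [5] so is some optimal function. Adding the same amount to both squared errors cannot increase their ratio. Hence it suffices to consider data with $y_1<\dots<y_n$, and from now on we do so.

Conversely, a point of integer weight $w$ can be replaced by $w$ unweighted copies, which form a single piece. Thus examples with integer weights give unweighted examples.

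### 2.2 Isotonic Data

For an interval $A$, let $w_A$ be its weight, $\mu_A$ its weighted mean, and $\mathsf{err}(A)=\sum_{i\in A}w_i(y_i-\mu_A)^2$. If the interval $B$ immediately follows $A$, then
$$\mathsf{err}(A\cup B)=\mathsf{err}(A)+\mathsf{err}(B)+d(A,B)^2,\qquad d(A,B)=\sqrt{\frac{w_Aw_B}{w_A+w_B}}\,(\mu_B-\mu_A)>0 .$$
We call $d(A,B)^2$ the *cost* of the boundary between $A$ and $B$, and of the merge that removes it. A *greedy run* starts from single points and always removes a boundary of least cost. Its squared error at any stage is the sum of the costs paid so far.

For consecutive intervals $A,B,C$, let
$$t(A,B,C)=\sqrt{\frac{w_Aw_C}{w_B(w_A+w_B+w_C)}},\qquad \sigma(A,B,C)=\sqrt{\frac{w_Aw_C}{(w_A+w_B)(w_B+w_C)}} .$$
Writing $t=t(A,B,C)$, we have $\sigma(A,B,C)=t/\sqrt{1+t^2}<1$. Substituting $\mu_{B\cup C}=\mu_B+\frac{w_C}{w_B+w_C}(\mu_C-\mu_B)$, and the corresponding expression for $\mu_{A\cup B}$, gives a 1-dimensional form of the Lance–Williams update [7]:
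$$\begin{aligned} d(A,B\cup C)&=\sqrt{1+t^2}\;d(A,B)+t\,d(B,C),\\ d(A\cup B,C)&=t\,d(A,B)+\sqrt{1+t^2}\;d(B,C).\end{aligned}\tag{1}$$
For four consecutive intervals the definitions also give
$$t(A,B,C)\;t(B,C,D)=\sigma(A,B\cup C,D).\tag{2}$$

We use the following standard facts; see also [4].

- By (1), extending either interval away from a boundary increases the boundary's cost. So in any sequence of merges the cost of a boundary never decreases, and it changes only when a neighboring boundary is removed.
- The costs paid in a greedy run are therefore nondecreasing.
- If an interval is a union of current steps, then the merges made inside it so far begin a greedy run on that interval alone.

The next proposition allows a run to be checked with two comparisons per merge. It is a version of the reciprocal nearest neighbor principle [8].

**Proposition 2.1** *Suppose that a list of merges has nondecreasing costs, and that*

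a) *each merge, when made, is strictly cheaper than the boundaries immediately to its left and right;*

b) *each boundary remaining at the end then costs strictly more than every listed merge.*

*Then every greedy run begins with the listed merges, up to the order of those with equal cost.*

*Proof:* Let $h$ be the first listed cost, and let $e$ be any boundary whose initial cost is at most $h$. The list cannot remove a neighbor of $e$ while $e$ is present, since the first such removal would violate a). Hence $e$ keeps its initial cost. By b) it is on the list, so this cost is $h$.

In particular, this applies to the first boundary $e$ chosen by a greedy run. Move $e$ to the front of the list. The merges it passes involve neither of its two steps, so their costs are unchanged, and the costs of their neighboring boundaries do not decrease. Thus the hypotheses still hold. Remove $e$ and use induction on the length of the list. $\Box$

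## 3 Three or More Steps

We will show

**Theorem 3.1** *For $b=3$ there are data on which every greedy run has more than $2.004$ times the optimal $L_2$ error. For each $b\ge4$ there are data on which every greedy run has more than $\sqrt{4.37}>2.09$ times the optimal $L_2$ error. The data can be taken to be isotonic and unweighted.*

The examples grow out of the one in [4], which has values $-1-\sqrt2,\,-1,\,1,\,1+\sqrt2$, with unit weights in the middle and very large weights at the ends. In the limit all three boundaries cost 2. If the middle one is removed first, the 2-step squared error is $8+4\sqrt2$ instead of 4.

Two changes increase the ratio. First, an interior point can be split into a heavy point and a light one, chosen so that greedy merging barely prefers to reunite them. Repeating this moves some weight across the optimal boundary, so the greedy error rises while the optimal error can fall. Second, groups built this way can be placed side by side. Completing one group raises the cost of the boundary they share, which permits a more expensive merge in the other. These remarks only explain how the numbers were chosen; the proof is a direct verification.

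In each example the first and last points have weight $\Omega$. The tables give the cost of each merge and the costs of its neighboring boundaries at that moment, in the limit $\Omega\to\infty$. No listed merge involves an end point, and the comparisons required by a) and b) are strict. Hence Proposition 2.1 applies for every sufficiently large integer $\Omega$.

### 3.1 Three Steps

Take the following data.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $y_i$ | 0 | 31 | 48 | 70 | 88 | 114 | 185 | 227 | 280 | 324 | 370 |
| $w_i$ | $\Omega$ | 6 | 1 | 1 | 3 | 21 | 8 | 2 | 2 | 6 | $\Omega$ |

The merges are as follows, with costs rounded to one decimal.

| merge | cost | left boundary | right boundary |
|---|---:|---:|---:|
| 3 with 4 | 242.0 | 247.7 | 243.0 |
| [3:4] with 5 | 1009.2 | 1176.0 | 1774.5 |
| 8 with 9 | 2809.0 | 2822.4 | 2904.0 |
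| 2 with [3:5] | 5621.3 | 5766.0 | 5709.4 |
| [8:9] with 10 | 11928.6 | 12512.7 | 12696.0 |
| [2:5] with 6 | 28075.3 | 29329.5 | 29203.0 |
| 7 with [8:10] | 54562.8 | 54686.0 | 55056.4 |

This leaves the steps $\{1\},[2:6],[7:10],\{11\}$. Their boundaries cost $274170.1$, $273183.7$ and $274293.6$, so the middle one is removed next. The greedy 3-step function therefore has steps $\{1\},[2:10],\{11\}$. Its middle step has mean 148, and its squared error is exactly $377432$.

The isotonic function with values $0,133,370$ on $[1:3],[4:8],[9:11]$ has squared error
$$8070+56929+28896=93895 .$$
Since $377432/93895>4.019>2.004^2$, this proves Theorem 3.1 for $b=3$.

### 3.2 Four or More Steps

Take 20 points, of which the first 13 are as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $y_i$ | 0 | 336 | 527 | 685 | 867 | 1004 | 1263 | 1726 | 2138 | 2335 | 2591 | 2807 | 3051 |
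| $w_i$ | $\Omega$ | 164 | 32 | 13 | 15 | 71 | 506 | 229 | 52 | 12 | 11 | 31 | 335 |

The last seven mirror the first seven: $y_{21-i}=4991-y_i$ and $w_{21-i}=w_i$ for $1\le i\le7$.

Costs below are in thousands. Each starred merge is followed at once by its mirror image, which has the same entries with left and right exchanged.

| merge | cost | left boundary | right boundary |
|---|---:|---:|---:|
| 4 with 5 \* | 230.7 | 230.8 | 232.4 |
| 10 with 11 | 376.1 | 378.4 | 378.8 |
| 3 with [4:5] \* | 974.9 | 976.8 | 985.2 |
| [10:11] with 12 | 1613.4 | 1627.2 | 1689.3 |
| [3:5] with 6 \* | 4162.3 | 4227.9 | 4176.7 |
| 9 with [10:12] | 7166.1 | 7193.3 | 7178.4 |
| 2 with [3:6] \* | 18509.3 | 18514.9 | 18607.2 |
| 8 with [9:12] | 33206.7 | 33795.6 | 33815.3 |
| [2:6] with 7 | 92131.9 | 92469.4 | 92435.1 |
| 14 with [15:19] | 92131.9 | 92379.7 | 92469.4 |
| [8:12] with 13 | 206673.2 | 207012.9 | 206923.1 |

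This leaves the steps $\{1\},[2:7],[8:13],[14:19],\{20\}$. Their boundaries cost, in thousands,
$$807493.1,\qquad 811659.9,\qquad 811439.0,\qquad 807493.1 .$$
One of the two outer boundaries is removed next. Adding its cost to those of the 15 earlier merges shows that, for large $\Omega$, the greedy 4-step squared error exceeds $1.2885\cdot10^9$.

The isotonic function with values $0,1421,3477,4991$ on $[1:4],[5:10],[11:16],[17:20]$ has squared error
$$33502197+87641748+139970057+33502197=294616199 .$$
The ratio of the squared errors exceeds $4.37$, which proves the case $b=4$.

For $b>4$, append $b-4$ points of weight 1. Space them so widely that each new boundary costs more than $\mathsf{err}([1:20])$. Every merge within $[1:20]$ costs at most this amount, so the first 16 merges are as before, and they leave $b$ steps. Giving each new point its own step also leaves the error of the comparison function unchanged.

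All weights are integers, so Section 2.1 gives unweighted versions. This completes the proof of Theorem 3.1. $\Box$

## 4 Two Steps

We will show

**Theorem 4.1** *For any data with positive weights and any way of breaking ties, the greedy 2-step function has at most twice the $L_2$ error of an optimal 2-step reduced isotonic regression. The factor 2 cannot be replaced by $1.91$.*

For the upper bound, induction and a counting argument reduce an arbitrarily long run to three of its merges. Section 4.1 gives the counting argument and an inequality in one variable, and Section 4.2 combines them. Section 4.3 gives the example.

### 4.1 Two Inequalities

The first proof counts the merges still available to the greedy algorithm, an idea also used in [4].

**Proposition 4.2** *Let a greedy run merge an interval $M$ of at least two points into one step. Let $h_j$ be the cost paid when $j$ boundaries remain, with $h_2=0$ if $M$ has two points. Then every split of $M$ into consecutive intervals $X,Y$ satisfies $d(X,Y)^2\le h_1+h_2$.*

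*Proof:* Let $p$ be the boundary between $X$ and $Y$. Consider a second run, not necessarily greedy, that removes the boundaries in the same order but skips $p$. Let $c(e)$ be the cost it pays for boundary $e$. These costs sum to $\mathsf{err}(X)+\mathsf{err}(Y)$.

Suppose $j\ge3$ boundaries remain in the greedy run. Disregard $p$ if it remains, and otherwise disregard the ends of the step that straddles $p$. At least $j-2$ boundaries are left, and each has the same two adjacent steps in both runs. Each currently costs at least $h_j$, and so has $c(e)\ge h_j$.

Thus $h_j$ is at most the $(j-2)$nd largest of the values $c(e)$. Summing gives $\sum_{j\ge3}h_j\le\mathsf{err}(X)+\mathsf{err}(Y)$. The claim follows because $\sum_{j\ge1}h_j=\mathsf{err}(X)+\mathsf{err}(Y)+d(X,Y)^2$. $\Box$

For $0<s\le1$ define
$$\kappa(s)=\big(\sqrt{1+s}-\sqrt s\,\big)^2,\qquad q(s)=0.728+\frac{0.268}{s}.$$
Since $1/\kappa(s)=1+2s+2\sqrt{s(1+s)}$, we have $\kappa(s)\le1/(4s+1)$.

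**Proposition 4.3** *For $0<s<1$, $\;q(s)\,q\big(\sqrt{1-s^2}\big)\ge1+\kappa(s)$.*

*Proof:* Call the left side $Q(s)$. Since $q\ge0.996$, we have $Q(s)\ge0.725+1/(4s)$. For $s\le0.3$ this gives
$$Q(s)-1-\kappa(s)\ge\frac1{4s(4s+1)}-0.275>0 .$$

For larger $s$ we use convexity. The functions $1/s$ and $(1-s^2)^{-1/2}$ are log-convex, and sums and products preserve log-convexity, so $Q$ is convex. The function $\kappa(s)=1+2s-2\sqrt{s(1+s)}$ is also convex. Hence the inequality holds throughout an interval if some tangent to $Q$ exceeds $1+\kappa$ at both of its ends. Two tangents cover the remaining range, as the following rounded values show.

| tangent at | $Q$ | $Q'$ | interval | tangent at the ends | $1+\kappa$ at the ends |
|---|---|---|---|---|---|
| $3/5$ | 1.24867 | −0.4224 | $[0.3,\,0.64]$ | 1.3754, 1.2318 | 1.3510, 1.2310 |
| $2/3$ | 1.22894 | −0.1682 | $[0.64,\,1]$ | 1.2334, 1.1729 | 1.2310, 1.1716 |

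$\Box$

### 4.2 The Upper Bound

Let $G$ be the squared error of the greedy 2-step function. Fix any boundary $p$, and let $K$ be the sum of the $\mathsf{err}$ values of the two intervals into which it splits $[1:n]$. We prove $G\le4K$ by induction on $n$. For $n=2$ both sides are zero.

For $n\ge3$, let $A,M,D$ be the steps, from left to right, when the greedy run has three. Put $\alpha=d(A,M)$ and $\beta=d(M,D)$, so that
$$G=\mathsf{err}(A)+\mathsf{err}(M)+\mathsf{err}(D)+\min\{\alpha,\beta\}^2 .$$

First suppose that $p$ is not interior to $M$. By symmetry we may assume that the data to its left is a prefix $A_1$ of $A$. Let $A_2=A\setminus A_1$, which may be empty. Since $d(A_2\cup M,D)\ge\beta$,
$$K\ge\mathsf{err}(A_1)+\mathsf{err}(A_2\cup M)+\mathsf{err}(D)+\beta^2 .$$
Induction on $A\cup M$ gives $\mathsf{err}(A)+\mathsf{err}(M)\le4\big(\mathsf{err}(A_1)+\mathsf{err}(A_2\cup M)\big)$. Hence $G\le4K$.

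Now suppose that $p$ splits $M$ into $X$ and $Y$. Let $B$ and $C$ be the steps whose merge formed $M$, and scale the values so that $d(B,C)=1$. Then $\alpha,\beta\ge1$. Put
$$\ell=d(A,X),\quad z=d(X,Y),\quad r=d(Y,D),\quad N=\sqrt{\ell^2+r^2},\quad\sigma=\sigma(A,M,D).$$
We have
$$K=\mathsf{err}(A)+\mathsf{err}(X)+\mathsf{err}(Y)+\mathsf{err}(D)+N^2 .$$
Induction on $M$ gives $\mathsf{err}(M)-1\le4\big(\mathsf{err}(X)+\mathsf{err}(Y)\big)$. It is therefore enough to prove
$$\min\{\alpha,\beta\}^2+1\le4N^2.\tag{3}$$

Let $g(x)=x-\frac12\sqrt{x^2+1}$. This function is positive for $x\ge1$, and $g'>\frac12$. We show that (3) follows from
$$g(\alpha)\,g(\beta)\ge\sigma z^2,\tag{4}$$
and then prove (4).

**Inequality (4) implies (3).** Let $t_1=t(A,X,Y)$ and $t_2=t(X,Y,D)$. By (2), $t_1t_2=\sigma<1$. By (1) and the Cauchy–Schwarz inequality,
$$\begin{aligned}t_2\alpha+t_1\beta&=t_2\sqrt{1+t_1^2}\;\ell+t_1\sqrt{1+t_2^2}\;r+2\sigma z\\&\le N\sqrt{t_1^2+t_2^2+2\sigma^2}+2\sigma z\\&\le N(t_1+t_2)+2\sigma z .\end{aligned}$$
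If (3) fails, then $\alpha-N>g(\alpha)$ and $\beta-N>g(\beta)$. Hence
$$2\sigma z>t_2\,g(\alpha)+t_1\,g(\beta)\ge2\sqrt{\sigma\,g(\alpha)\,g(\beta)},$$
which contradicts (4).

**An upper bound on $z$.** If $M$ has more than two points, the next-to-last merge inside $M$ formed either $B$ or $C$. Reflecting the data if necessary, assume that it formed $B$ from $B_1$ and $B_2$, and put $u=d(B_1,B_2)$. If $M$ has two points, put $u=0$. Proposition 4.2 gives $z^2\le1+u^2$.

Let $\lambda=d(A,B)$ and $s=\sigma(A,B,C)$. We claim that $u^2\le\kappa(s)\lambda$, which is clear if $u=0$. Otherwise, when $B_1$ and $B_2$ were merged their neighbors were a suffix of $A$ and the step $C$. That merge was greedy, so $d(A,B_1)\ge u$ and $d(B_2,C)\ge u$.

Let $a=t(A,B_1,B_2)$ and $a'=t(B_1,B_2,C)$. Then $aa'=s$ by (2), and (1) gives
$$\lambda\ge u\big(\sqrt{1+a^2}+a\big),\qquad 1\ge u\big(\sqrt{1+a'^2}+a'\big).$$
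Two applications of the Cauchy–Schwarz inequality give
$$\big(\sqrt{1+a^2}+a\big)\big(\sqrt{1+a'^2}+a'\big)\ge\big(\sqrt{1+aa'}+\sqrt{aa'}\,\big)^2=1/\kappa(s).$$
Multiplying the two previous inequalities now proves the claim. Thus
$$z^2\le1+\kappa(s)\lambda.\tag{5}$$

**A lower bound on $g(\alpha)g(\beta)$.** The merge of $B$ and $C$ was greedy, and their neighbors at that time were a suffix of $A$ and a prefix of $D$. Hence $\lambda\ge1$ and $d(C,D)\ge1$. With $t=t(A,B,C)$ and $t'=t(B,C,D)$, equation (1) gives
$$\alpha=\lambda\sqrt{1+t^2}+t,\qquad\beta\ge\sqrt{1+t'^2}+t' .$$
Here $s=t/\sqrt{1+t^2}$. Put $s'=t'/\sqrt{1+t'^2}$. By (2) we have $tt'=\sigma<1$, and $tt'<1$ is equivalent to $s'<\sqrt{1-s^2}$.

The inequality of arithmetic and geometric means gives
$$\sqrt{(1+s)/2}\le0.46+(1+s)/3.68\le0.732+0.272s .$$
Substituting $t=s/\sqrt{1-s^2}$, we obtain
$$\frac{g\big(\sqrt{1+t^2}+t\big)}{t}=\frac{1+s-\sqrt{(1+s)/2}}{s}\ge q(s),$$
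and the same holds for $t'$ and $s'$. Since $g'>\frac12$ and $q$ is decreasing,
$$\frac{g(\alpha)}t\ge q(s)+\frac{\lambda-1}{2s},\qquad\frac{g(\beta)}{t'}\ge q\big(\sqrt{1-s^2}\big)>\frac12 .$$
Multiply these, and use Proposition 4.3, the bound $\kappa(s)\le1/(4s)$, and (5):
$$\frac{g(\alpha)\,g(\beta)}\sigma\;\ge\;1+\kappa(s)+\frac{\lambda-1}{4s}\;\ge\;1+\kappa(s)\lambda\;\ge\;z^2 .$$
This is (4), so $G\le4K$. By Section 2.1 the bound extends to arbitrary data.

### 4.3 The Lower Bound

Take the following data, with the conventions of Section 3.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y_i$ | 0 | 451 | 881 | 1077 | 1330 | 1544 | 1787 | 2528 |
| $w_i$ | $\Omega$ | 143 | 48 | 12 | 11 | 30 | 244 | $\Omega$ |

The merges are as follows, with costs in thousands.

| merge | cost | left boundary | right boundary |
|---|---:|---:|---:|
| 4 with 5 | 367.4 | 368.8 | 368.6 |
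| [4:5] with 6 | 1558.6 | 1562.5 | 1577.5 |
| 3 with [4:6] | 6624.8 | 6644.8 | 6730.2 |
| 2 with [3:6] | 28931.4 | 29086.3 | 28974.0 |
| [2:6] with 7 | 133638.1 | 133755.0 | 133975.8 |

The two remaining boundaries cost $779299.0$ and $780052.4$ thousand. For large $\Omega$ the greedy 2-step squared error therefore exceeds $9.504\cdot10^8$. The function equal to 0 on $[1:4]$ and 2528 on $[5:8]$ has squared error $259071907$. The ratio exceeds $3.66>1.91^2$, which completes the proof of Theorem 4.1. $\Box$

## 5 Final Comments

Greedy merging is guaranteed to be within a factor 2 of the optimal $L_2$ error exactly when $b\le2$, the case $b=1$ being trivial. For every larger $b$ there are data on which an exact algorithm, such as that of [6], reduces the error by more than half.

On the line Ward's method merges only adjacent clusters [4], and an optimal $k$-means clustering consists of intervals of the sorted values. The worst-case ratio of Ward's method for $k$ clusters is therefore $\rho_k^2$. It lies in $(3.66,4]$ for $k=2$, exceeds $4.019$ for $k=3$, and exceeds $4.37$ for every $k\ge4$.

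For $b\ge3$ we have given no upper bound beyond the constant of [4]. Appending a distant point shows that $\rho_b$ is nondecreasing in $b$, but we do not know whether it continues to increase after $b=4$.

One can also ask whether a better order of merges would restore the factor 2 for all $b$ at once. This is the 1-dimensional case of the price of hierarchy [1, 9]. Some loss is unavoidable, as the values $-19,-6,6,19$ with weights $\Omega,1,1,\Omega$ show when $\Omega\to\infty$. Merging an outer pair first gives a 3-step squared error of 169 instead of 72. Merging the middle pair first gives a 2-step squared error of 794 instead of 338. Thus no single sequence of merges can guarantee a factor of $1.53$ for every $b$.
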